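# Recursive Tensor Product Binding in a Linear Number of Units

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*The tensor product representation of binary trees makes cons a linear operation, but its size is exponential in depth. A linear compression of it, the ring representation, is defined and analyzed. For any finite set $S$ of trees of depth at most $D$, a network of $O(D+\log|S|)$ units keeps cons exactly linear, while any two members of $S$ differ by at least the activity of one whole binding in all but a small fixed fraction of its pools of units. The weights are random, and one choice serves all of $S$. For trees with at most $n$ leaves over a fixed alphabet this gives $O(n)$ units, which is optimal for that degree of separation. Preserving all distances is provably more expensive. If $\log_2|S|\ge D$ and no atom occurs more than $\rho$ times in a tree, then $O(\rho\log|S|)$ units suffice. With linear cons, certain sets of lists over large alphabets need that many at any constant distortion. With $O(n\log n)$ units and a fixed alphabet, each given $n$-leaf tree is decoded in polynomial time, with high probability over the weights. Efficient decoding of all trees by one such network is left open.*

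## 1. Introduction

Smolensky [20] showed that a pattern of activity can have constituent structure. Each atom of a tree is bound to its role by a tensor product, the bindings are added, and the LISP operations become linear maps. The idea is now also a working hypothesis about trained networks, whose states can often be approximated by linear images of tensor product representations [15].

The difficulty with the construction is its size. The analysis of trees in [20] assumes linearly independent role vectors, and a tree with $n$ leaves may use any of $2^n-1$ roles. Over a fixed alphabet, that tree carries only $O(n)$ bits. Smolensky named the control of this growth, and the further analysis of recursion, among the problems he left open.

The present paper determines how far the representation can be compressed if the binding of roles to fillers is to remain linear and recursive.

### 1.1. The size of a recursive representation

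I ask for two fixed matrices that compute the pattern for $cons(s,s')$ from the patterns for $s$ and $s'$. The same matrices must serve at every level, and they must keep every pair of trees in a prescribed set $S$ well apart. The results are as follows, with section numbers in parentheses.

- For any finite $S$ of depth at most $D$, $O(D+\log|S|)$ units suffice. The number of bindings in a tree does not enter the bound (Section 3.1).
- The resulting representation is an error-correcting code. A stored member of $S$ is still determined after almost half of the pools are overwritten and the others perturbed (Section 3.1).
- For trees with at most $n$ leaves over a fixed alphabet, $\Theta(n)$ units are necessary and sufficient if distinct trees must differ by a fixed fraction of the largest effect of changing one atom (Section 3.2).
- Making *car* and *cdr* exactly linear requires $2^{n-1}$ units. Over a fixed alphabet, a nonlinear procedure recovers any one given tree, with high probability, from $O(n\log n)$ units (Section 3.3).
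- Preserving all distances has a cost governed by the number $\rho$ of times an atom may recur. It can be done with $O(\rho(D+\log|S|))$ units, and for some sets over large alphabets this is optimal (Section 3.4).

### 1.2. Why the problem is not already solved

Four easy solutions suggest themselves, and each gives up part of the problem.

(1) One real number can store an entire stack [19]. But distinct structures are then exponentially close together.

(2) A tree can be written as a parenthesized string in $O(n)$ registers. But the location of a constituent then depends on the sizes of the others, so no fixed pattern stands for a given atom in a given role.

(3) A random projection to $O(\log|S|)$ dimensions preserves the distances in $S$ [11]. But *cons* does not descend to the projected patterns. Theorem 3.11 shows that a better choice of projection cannot repair this.

(4) The usual crosstalk calculation shows that a given binding in a given tree is probably recovered. To treat all trees at once, the probability of failure must be exponentially small in the size of the network. The obstacle is that the same weights are used again at every node, so the errors are dependent.

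Lemma 3.2 overcomes this last obstacle. Its idea is that each branching tends to increase the logarithm of the distance between two patterns. The tendency is strong enough to survive arbitrary dependence among the branchings that share a weight.

### 1.3. Outline of the paper

Section 2 defines linear recursive representations and the ring representation, and relates them to earlier work. Section 3 proves the results listed above. Section 4 states what remains unresolved.

## 2. Linear Recursive Representations: Definition and Examples

### 2.1. Trees and their bindings

Let $A$ be a finite set of at least two *atoms*. A *tree* is an atom, or $cons(s,s')$ for trees $s,s'$. Write $S_n$ for the set of trees with at most $n$ leaves.

A *role* is a bit string $w$ describing a path from the root, with 0 for *car* and 1 for *cdr*. (I read paths from the root, which reverses the order used in [20].) A tree $s$ is determined by its *array* $x_s$, where $x_s(a,w)=1$ if $s$ has the atom $a$ at the leaf $w$, and $x_s(a,w)=0$ otherwise. This array is the tensor product representation of $s$ in orthonormal filler and role bases. The squared distance
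$$d(s,s')=\|x_s-x_{s'}\|^2$$
counts the bindings that belong to just one of the two trees.

**Definition 2.1.** A *linear recursive representation* on $N$ units is a mapping $\Psi$ from trees to $\mathbb R^N$ of the form
$$\Psi(a)=f_a,\qquad \Psi(cons(s,s'))=W_0\Psi(s)+W_1\Psi(s')+c ,$$
where the vectors $f_a,c$ and the matrices $W_0,W_1$ are fixed.

For $w=w_1\cdots w_k$ put $W_w=W_{w_1}\cdots W_{w_k}$. For any finitely supported array $x$ put
$$Y(x)=\sum_{a,w}x(a,w)\,W_wf_a .$$
If $c=0$, as in all the constructions below, then $\Psi(s)=Y(x_s)$. Thus $\Psi$ is a linear image of the tensor product representation, and $W_wf_a$ represents the binding of $a$ to $w$.

The lower bounds allow any $c$. They use only pairs of trees of the same shape, for which $\Psi(s)-\Psi(s')=Y(x_s-x_{s'})$ still holds.

### 2.2. The ring representation

**Definition 2.2.** Arrange $L$ *pools* of $m$ units in a ring, indexed by $\tau=0,\dots,L-1$ modulo $L$. Write $v_\tau\in\mathbb R^m$ for the part of a pattern $v$ in pool $\tau$.

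The *parameters* of pool $\tau$ are two matrices $U_0(\tau),U_1(\tau)$, uniformly (Haar) distributed on the orthogonal group $O(m)$, and a uniformly distributed unit vector $f_a(\tau)\in\mathbb R^m$ for each atom. All parameters are independent.

The *ring representation* is the linear recursive representation on $N=Lm$ units with
$$(f_a)_\tau=f_a(\tau),\qquad (W_iv)_\tau=U_i(\tau)\,v_{\tau+1},\qquad c=0 .$$

Both $W_i$ are orthogonal, and each unit needs $2m$ incoming connections to compute *cons*. A binding has the form
$$(W_wf_a)_\tau=U_{w_1}(\tau)\,U_{w_2}(\tau+1)\cdots U_{w_k}(\tau+k-1)\,f_a(\tau+k).\tag{1}$$
So every binding, however deep, has length exactly 1 in every pool. This is the scale against which separation will be measured.

### 2.3. Previous representations and special cases

Fixed-size representations of recursive structure go back to Pollack [18] and Plate [17]. The ingredients of Definition 2.2 are also familiar.

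- With $L=1$ it is an orthogonal version of the matrix binding of Gallant and Okaywe [5].
- With $m=1$ it combines sign binding with a cyclic shift, as in Gayler's architecture [7].
- Binding by small unitary blocks appears in the generalized holographic representations of Yeung, Zou and Imani [24].

The pools must have more than one unit for the main result to hold. Take $m=1$ and $L>k$. Let $s$ be the complete tree of depth $k$ with $a$ at the roles of even parity and $b$ at the others, and let $s'$ interchange $a$ and $b$. Their difference in pool $\tau$ is
$$\bigl(f_a(\tau+k)-f_b(\tau+k)\bigr)\prod_{i=0}^{k-1}\bigl(U_0(\tau+i)-U_1(\tau+i)\bigr).$$
This is nonzero with probability only $2^{-k-1}$. Two trees that differ at every leaf therefore agree on almost every unit.

The closest earlier analyses are these.

- Thomas, Dasgupta and Rosing [21] and Clarkson, Ubaru and Yang [3] bound the capacity of such architectures for sets, sequences and bundles of bindings. For sequences in which a symbol recurs at most $\rho$ times, the bound in [3] is quadratic in $\rho$.
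- Charles, Yap and Rozell [2] prove restricted isometry for sparse sequences stored by one recurrent matrix.
- Ghazi, Panigrahy and Wang [8] sketch hierarchical structures recursively, with recovery guarantees stated for constituents at constant depth.
- Garg, Kleinberg and Peng [6] show that linear readout of all $k$-sparse combinations of $M$ features takes about $k^2\log M$ units. For $S_n$ over a fixed alphabet their upper bound is $O(n^3)$, and it supplies no *cons*.
- Pence, Yamada and Singh [16] bind deep roles in a fixed tensor, and compute the mean and variance of interference for random fillers.
- Lo [13] studies how one edit fades relative to the whole pattern when the pattern is normalized at each level. That is compatible with the results here, which measure separation against one binding.

I know of no earlier result that separates all trees by a constant margin, with linear *cons*, in a linear number of units.

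The proof borrows three ideas. The dependence of neighboring pools resembles that in a random time-varying convolutional code [22]. Lemma 3.2 is modeled on the fact that a nonzero integer polynomial has geometric mean at least 1 on the torus [14]. Hölder's inequality is a standard way to handle partly dependent sums [10]. In a related direction, Arvind et al. [1] show that sparse noncommutative polynomials do not vanish identically on small matrices, without a margin of the kind needed here.

## 3. Linear Recursive Representations: Properties

### 3.1. Faithfulness

**Theorem 3.1.** *Let $S$ be a finite set of trees of depth at most $D$, and let $0<\varepsilon,\delta<1$. Let $p$ be the least positive integer with $(3/4)^p\le\varepsilon/(2e^2)$. Take the ring representation with*
$$m=4p+1,\qquad L\ge\frac2\varepsilon\max\Bigl\{D,\ \ln\frac{|S|^2}{\delta}\Bigr\}.$$
*With probability at least $1-\delta$, every two distinct trees $s,s'\in S$ satisfy*
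$$\|\Psi(s)_\tau-\Psi(s')_\tau\|\ge1$$
*in more than $(1-\varepsilon)L$ pools. In particular, for fixed $\varepsilon$ and $\delta$, $O(D+\log|S|)$ units suffice.*

**Proof.** The theorem rests on the following estimate.

**Lemma 3.2.** *Let $m=4p+1$ with $p$ a positive integer. Let $x$ be a nonzero integer array supported on roles of length at most $D<L$. For every $J\subseteq\{0,\dots,L-D-1\}$,*
$$\Pr\bigl[\ \|Y(x)_t\|<1\text{ for all }t\in J\ \bigr]\le(3/4)^{p|J|}.$$

Granting the lemma, fix $s\ne s'$ and put $x=x_s-x_{s'}$ and $j=\lceil\varepsilon L/2\rceil$. There are at most $(eL/j)^j\le(2e/\varepsilon)^j$ sets $J$ of size $j$. So the probability that $\|Y(x)_t\|<1$ in $j$ or more of the first $L-D$ pools is at most
$$\Bigl(\frac{2e}{\varepsilon}\Bigr)^j\Bigl(\frac{\varepsilon}{2e^2}\Bigr)^j=e^{-j}\le\frac{\delta}{|S|^2}.$$
Sum this over all pairs. With probability at least $1-\delta$, each pair fails the required inequality in at most $j-1+D<\varepsilon L$ pools. □

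To prove Lemma 3.2, I first examine a single superposition.

**Lemma 3.3.** *Let $m=4p+1$ and $k\ge2$. Let $Z_1,\dots,Z_k$ be independent, with $Z_i$ uniform on the sphere of radius $z_i>0$ about the origin of $\mathbb R^m$. Put $G=(z_1\cdots z_k)^{1/k}$. Then*
$$\mathbb E\left(\frac{G}{\|Z_1+\dots+Z_k\|}\right)^{2p}\le\Bigl(\frac34\Bigr)^p .$$

**Proof of Lemma 3.3.** Let $z_1,z_2$ be the two largest radii, so that $G^2\le z_1z_2$.

Away from the origin, the function $\|v\|^{-2p}$ has Laplacian $2p(2p+2-m)\|v\|^{-2p-2}\le0$. With the value $+\infty$ at the origin it is superharmonic, so its mean over a sphere is at most its value at the center. Removing $Z_3,\dots,Z_k$ one at a time gives
$$\mathbb E\|Z_1+\dots+Z_k\|^{-2p}\le\mathbb E\|Z_1+Z_2\|^{-2p}.$$

Let $\theta$ be the angle between $Z_1$ and $Z_2$, and put $B=(1+\cos\theta)/2$. Then
$$\|Z_1+Z_2\|^2\ge2z_1z_2(1+\cos\theta)=4z_1z_2B .$$
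The variable $B$ has the beta distribution with both parameters equal to $(m-1)/2=2p$. Hence
$$\mathbb E\,B^{-p}=\prod_{i=1}^p\frac{4p-i}{2p-i}\le3^p .$$
The three displays together give the result. □

**Proof of Lemma 3.2.** Form a rooted tree from the support of $x$. Its *inner nodes* are the prefixes $u$ of the roles $w$ for which some $x(a,w)\ne0$, including those roles themselves. The children of $u$ are those of $u0,u1$ that are inner nodes, together with one *terminal node* $(a,u)$ for each $a$ with $x(a,u)\ne0$. Let $k_u\ge1$ be the number of children of $u$.

Define $x^u(a,w)=x(a,uw)$. By Definition 2.2,
$$Y(x^u)_\tau=\sum_a x(a,u)f_a(\tau)+\sum_{i=0,1}U_i(\tau)\,Y(x^{ui})_{\tau+1}.\tag{2}$$
I use this only for $\tau=t+|u|$ with $0\le t\le L-D-1$. By (1), the left side then depends only on the parameters of pools $\tau,\dots,L-1$. No index goes around the ring.

Let $\mathcal G_\tau$ be the $\sigma$-field generated by the parameters of pools $\tau,\dots,L-1$, with $\mathcal G_L$ trivial. Apart from terms that vanish identically, the right side of (2) has one term for each child of $u$. The lengths of these terms are $\mathcal G_{\tau+1}$-measurable. Each term uses a different parameter of pool $\tau$. So, given $\mathcal G_{\tau+1}$, the terms are independent and uniform on their spheres.

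By induction upward from the terminal nodes, all these lengths are almost surely positive. Indeed, Lemma 3.3 shows that a sum of two or more such terms vanishes with probability zero.

Define the *gain* $g_u(\tau)$ to be $\ln\|Y(x^u)_\tau\|$ minus the average of the logarithms of the lengths of the $k_u$ terms. If $k_u=1$, the gain is zero. If $k_u\ge2$, call $u$ a *branching node*. For such a node Lemma 3.3 gives
$$\mathbb E\bigl[e^{-2p\,g_u(\tau)}\mid\mathcal G_{\tau+1}\bigr]\le(3/4)^p.\tag{3}$$

Give the root weight $\mu=1$, and let each inner node divide its weight equally among its children. Multiply the definition of $g_u(t+|u|)$ by $\mu(u)$ and sum over the inner nodes. The logarithm belonging to each inner node other than the root cancels, leaving
$$\ln\|Y(x)_t\|=\sum_{u\text{ branching}}\mu(u)\,g_u(t+|u|)+\sum_{(a,w)\text{ terminal}}\mu(a,w)\ln|x(a,w)| .\tag{4}$$
The last sum is nonnegative because $x$ has integer entries. If there is no branching node, then $\|Y(x)_t\|\ge1$ and the lemma follows.

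Otherwise put $K=\sum_{u\text{ branching}}\mu(u)>0$. For branching $u$ define
$$\alpha_{u,\tau}=\begin{cases}\mu(u)/K&\text{if }\tau-|u|\in J,\\0&\text{otherwise.}\end{cases}$$
These coefficients satisfy
$$\sum_u\alpha_{u,\tau}\le1\ \text{ for each }\tau,\qquad\sum_{u,\tau}\alpha_{u,\tau}=|J| .$$

Let $H_\tau=\sum_u\alpha_{u,\tau}g_u(\tau)$, omitting terms with zero coefficient. The gains in this sum all use pool $\tau$ and may be strongly dependent. But their coefficients total at most 1, so the conditional Hölder inequality and (3) give
$$\mathbb E\bigl[e^{-2pH_\tau}\mid\mathcal G_{\tau+1}\bigr]\le(3/4)^{p\sum_u\alpha_{u,\tau}} .$$
Each $H_\tau$ is $\mathcal G_\tau$-measurable. Integrating out pools $0,1,\dots,L-1$ in that order yields
$$\mathbb E\exp\Bigl(-2p\sum_\tau H_\tau\Bigr)\le(3/4)^{p|J|}.$$

Finally, suppose $\|Y(x)_t\|<1$ for all $t$ in a nonempty $J$. Summing (4) over $J$ gives $K\sum_\tau H_\tau<0$. Markov's inequality bounds the probability of this by $(3/4)^{p|J|}$. □

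Neither the size nor the shape of the support of $x$ appears in the estimate. This accounts for part (b) of the next result.

**Corollary 3.4.** *Fix $\varepsilon$ and $\delta$.*

(a) *The conclusion of Theorem 3.1 holds for $S_n$ with $O(n\log|A|)$ units.*

(b) *It holds with $O(n\log(n+|A|))$ units for all trees that can be built by $n$ cons operations when earlier results may be reused. Such trees have up to $2^n$ leaves.*

(c) *Suppose the conclusion holds for $S$, and let $v$ be any pattern. There is at most one $s\in S$ such that $\|v_\tau-\Psi(s)_\tau\|<1/2$ in all but at most $(1-\varepsilon)L/2$ pools.*

**Proof.** In (a) the depth is less than $n$, and the Catalan bound gives $|S_n|\le(4|A|)^n$. In (b) the depth is at most $n$. The $2n$ arguments and the final result can be chosen in at most $(n+|A|)^{2n+1}$ ways. In (c), two such trees would differ by 1 or more in at most $(1-\varepsilon)L$ pools, contrary to the theorem. □

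The length of $\Psi(s)_\tau$ is at most the number of leaves of $s$. By (c), a member of $S_n$ therefore remains determined when each activity is rounded to $O(\log n)$ bits.

### 3.2. Saturation

Changing $a$ to $b$ at role $w$ moves a ring pattern by $W_w(f_b-f_a)$, whose length does not depend on $w$. So the ring has unbounded sensitivity in the sense of [20]. The number of leaves up to which it can keep all trees well apart is nevertheless limited.

**Definition 3.5.** Let $\Delta$ be the largest value of $\|\Psi(s)-\Psi(s')\|$ over pairs in $S_n$ that differ only in the atom at one leaf. Then $\Psi$ has *contrast* $\gamma>0$ on $S_n$ if $\Delta>0$ and all distinct members of $S_n$ are represented at distance at least $\gamma\Delta$.

The orthonormal tensor product representation has contrast 1. For the ring of Corollary 3.4(a), $\Delta\le2\sqrt L$ and all distances exceed $\sqrt{(1-\varepsilon)L}$. It therefore has contrast $\frac12\sqrt{1-\varepsilon}$.

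**Theorem 3.6.** *A linear recursive representation with contrast $\gamma$ on $S_n$ has*
$$N\ge\frac{\lfloor n/2\rfloor}{\log_2(1+2/\gamma)} .$$
*Hence, for a fixed alphabet and fixed $0<\gamma<1/2$, the least number of units achieving contrast $\gamma$ is $\Theta(n)$.*

**Proof.** Put $\ell=\lfloor n/2\rfloor$, and assume $\ell\ge1$. Fix atoms $a\ne b$. For each role $w$ of length $\ell$, let $y_w=W_w(f_a-f_b)$. Some tree with $\ell+1\le n$ leaves has a leaf at $w$, so $\|y_w\|\le\Delta$.

Two distinct roles $w,w'$ of length $\ell$ have at most $2\ell-1$ proper prefixes between them. So both are leaves of some tree with at most $2\ell$ leaves. Place $a$ at $w$ and $b$ at $w'$, and then interchange them. This shows $\|y_w-y_{w'}\|\ge\gamma\Delta$.

The $2^\ell$ open balls of radius $\gamma\Delta/2$ about the $y_w$ are disjoint, and they lie in a ball of radius $\Delta+\gamma\Delta/2$. Comparing volumes gives $2^\ell\le(1+2/\gamma)^N$. The matching upper bound is Corollary 3.4(a). □

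### 3.3. Unbinding; car and cdr

In [20], *car* and *cdr* are linear as well as *cons*. An elementary argument shows that this feature is what forces exponential size.

**Theorem 3.7.** *Let $\Psi$ be any mapping from $S_n$ to $\mathbb R^N$ that distinguishes two atoms. If car and cdr are represented exactly by affine maps on all non-atomic members of $S_n$, then $N\ge2^{n-1}$.*

**Proof.** Let $V_k$ be the span of the differences $\Psi(s)-\Psi(s')$ between trees with exactly $k$ leaves. Then $\dim V_1\ge1$. Let $C_0,C_1$ be the linear parts of the two maps.

For $k<n$ and such trees $s,s'$, the map $v\mapsto(C_0v,C_1v)$ sends $\Psi(cons(s,a))-\Psi(cons(s',a))$ to $(\Psi(s)-\Psi(s'),0)$. The same holds with the two sides exchanged. So the image of $V_{k+1}$ contains $V_k\oplus V_k$, and $\dim V_{k+1}\ge2\dim V_k$. □

A small network must therefore extract constituents approximately and then make a nonlinear decision. In the ring, the analogue of Smolensky's self-addressing procedure is the *score*
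$$z(a,w)=\frac1L\,(W_wf_a)\cdot\Psi(s).$$

**Theorem 3.8.** *Let $s\in S_n$, $|w|<n$ and $L\ge2n$. Over the choice of ring, $z(a,w)$ has mean $x_s(a,w)$ and variance at most $6n/L$.*

**Proof.** The quantity $L\,(z(a,w)-x_s(a,w))$ is the sum of the terms
$$T(b,v,\tau)=(W_wf_a)_\tau\cdot(W_vf_b)_\tau$$
over all pools $\tau$ and all bindings $(b,v)\ne(a,w)$ of $s$. Each term has absolute value at most 1.

Each of the two factors uses a given parameter at most once. Call the set of parameters used by exactly one factor the *signature* of the term. It is never empty.

Negating one parameter preserves the distribution of the ring, and negates just those terms whose signatures contain it. So every term has mean zero, and terms with different signatures are uncorrelated. It remains to show that at most $6nL$ ordered pairs of terms have equal signatures.

First suppose $b\ne a$ or $|v|\ne|w|$. The signature then contains exactly two filler vectors, one of which is $f_a(\tau+|w|)$. This leaves at most two possibilities for $\tau$. The signature and $\tau$ together determine $(b,v)$. These terms contribute at most $2nL$ pairs.

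Now suppose $b=a$ and $|v|=|w|$, and let $I(v)=\{i:v_i\ne w_i\}$. The signature consists of the two matrices of each pool $\tau+i-1$ with $i\in I(v)$. Since $L\ge2n$, the terms for $(v,\tau)$ and $(v',\tau')$ have the same signature only if $I(v')$ is an integer translate of $I(v)$. In that case $\tau'$ is determined by $v,v',\tau$. If the translation classes of roles have sizes $k_1,k_2,\dots$, these terms contribute at most $L\sum_jk_j^2$ pairs.

Define the *tail* of $v$ to be the set of its prefixes of length at least $\max I(v)$. Any node of the tail determines $v$, since $v$ continues from that node with the letters of $w$. So the tails are disjoint sets of nodes of $s$.

Within one class the tails have different sizes. A class of size $k$ therefore occupies at least $k(k+1)/2$ nodes. Since $s$ has fewer than $2n$ nodes, $\sum_jk_j^2\le4n$. □

**Corollary 3.9.** *Place $R=\lceil8\ln(2n|A|/\delta)\rceil$ independent rings side by side, each with $m=5$ and $L=96n$. There is a procedure, using a number of arithmetic operations polynomial in $n$, $|A|$ and $R$, that recovers any given $s\in S_n$ from $\Psi(s)$ with probability at least $1-\delta$ over the rings. For almost every choice of rings, it never returns a wrong tree on an exact input $\Psi(s)$ with $s\in S_n$.*

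**Proof.** Start at the empty role. At role $w$, test each atom $a$ by asking whether $z(a,w)>1/2$ in a majority of the rings. If an atom passes, place it at $w$. Otherwise continue to $w0$ and $w1$. Report failure if more than $2n-1$ roles are needed.

By Theorem 3.8 and Chebyshev's inequality, one ring answers a given test wrongly with probability at most $1/4$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-R/8}$. The procedure succeeds if the tests at the nodes of $s$ are all right, and there are fewer than $2n|A|$ of these.

Finally, encode the answer and report failure unless the result equals the input. The proof of Lemma 3.2 showed that $Y(x)_0\ne0$ almost surely for each nonzero $x$ of depth less than $L$. So $\Psi$ is almost surely one-to-one on $S_n$, and an accepted answer is correct. □

Once a tree is recovered, its *car* and *cdr* can be encoded exactly.

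### 3.4. Similarity and the repetition of atoms

Theorem 3.1 keeps different trees apart, but it does not make their distance reflect the number of bindings in which they differ. That stronger property depends on how often atoms recur.

**Theorem 3.10.** *Let $S$ be a finite set of trees of depth at most $D$, in each of which every atom occurs at most $\rho$ times. Let $0<\varepsilon,\delta<1$. Take the ring matrices with*
$$m=\rho,\qquad L\ge\max\Bigl\{2D,\ \frac{128}{\varepsilon^2}\ln\frac{3|S|^2}{\delta}\Bigr\},$$
*and replace the fillers by independent Gaussian vectors with mean zero and covariance $I/N$. With probability at least $1-\delta$, all $s,s'\in S$ satisfy*
$$(1-\varepsilon)\,d(s,s')\le\|\Psi(s)-\Psi(s')\|^2\le(1+\varepsilon)\,d(s,s').$$

**Proof.** Fix $s\ne s'$, and put $x=x_s-x_{s'}$ and $d=d(s,s')$. Let $n_a\le2\rho$ be the number of nonzero entries $x(a,\cdot)$, so that $\sum_an_a=d$. Put $M_a=\sum_wx(a,w)W_w$.

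Given the matrices, $Y(x)=\sum_aM_af_a$ is Gaussian with covariance
$$\Gamma=\frac1N\sum_aM_aM_a^{\mathsf T},\qquad\|\Gamma\|\le\frac1N\sum_an_a^2\le\frac{2d}L .$$

I first estimate the trace. The difference $N(\operatorname{tr}\Gamma-d)$ is a sum of at most $P=2\rho d$ terms $\pm\operatorname{tr}(W_wW_v^{\mathsf T})$ with $w\ne v$. If $|w|\ne|v|$, this trace is zero because all the diagonal blocks are zero.

Otherwise let $u$ be the longest common prefix of $w$ and $v$. The diagonal block at pool $t$ has trace
$$\operatorname{tr}\bigl(U_i(\tau)\,Q\,U_{1-i}(\tau)^{\mathsf T}\bigr),\qquad\tau=t+|u| ,\tag{5}$$
where $Q$ is orthogonal and depends only on pools $\tau+1,\dots,t+|w|-1$.

Divide the starting pools $t$ into two arcs of length at most $\lceil L/2\rceil$. Since $L\ge2D$, the terms of one arc use at most $L$ consecutive pools, which can be ordered linearly. Given the pools after $\tau$ in this order, (5) is distributed as the trace of a uniform matrix $O\in O(m)$.

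This trace satisfies $\mathbb E\,e^{\lambda\operatorname{tr}O}\le e^{\lambda^2/2}$ for all real $\lambda$. Its odd moments vanish by symmetry. Its moment of order $2k$ is the dimension of the space of invariant tensors of rank $2k$. That space is spanned by the $(2k-1)!!$ pairings of the indices [23], so the moment is at most the standard Gaussian one.

Let $Z_\tau$ be the signed sum of the terms (5) of one arc that have a given $\tau$. It has at most $P$ terms. By Hölder's inequality, the conditional expectation of $e^{\lambda Z_\tau/P}$ given the later pools is at most $e^{\lambda^2/2}$. Integrating out the pools in order and applying Markov's inequality gives
$$\Pr\Bigl[\ \Bigl|\sum_\tau Z_\tau\Bigr|>\frac{P\varepsilon L}8\ \Bigr]\le2e^{-y},\qquad y=\frac{\varepsilon^2L}{128}.$$
Here $P\varepsilon L/8=\varepsilon dN/4$. Adding the two arcs, $|\operatorname{tr}\Gamma-d|\le\varepsilon d/2$ except with probability $4e^{-y}$.

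On that event the Frobenius norm satisfies $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le4d^2/L$. The inequality of Laurent and Massart [12, Lemma 1] says that the squared length of a centered Gaussian vector with covariance $\Gamma$ is within
$$2\|\Gamma\|_F\sqrt y+2\|\Gamma\|\,y$$
of $\operatorname{tr}\Gamma$, except with probability $2e^{-y}$. This deviation is at most $4\varepsilon d/\sqrt{128}+\varepsilon^2d/32<\varepsilon d/2$.

So each pair fails with probability at most $6e^{-y}$. There are at most $|S|^2/2$ pairs. □

For example, consider all trees with at most $n$ leaves in which no atom is repeated, as happens when words are tagged with their positions in a sentence. All their distances are preserved by $O(\varepsilon^{-2}n\log|A|)$ units.

The factor $\rho$ cannot be removed by any other choice of matrices, orthogonal or not. Fix an atom $a_0$. By a *list of length $\ell$* I mean a tree
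$$cons(b_0,cons(b_1,\dots cons(b_{\ell-1},a_0)\dots))$$
whose entries $b_j$ are atoms.

**Theorem 3.11.** *For every $C\ge1$ there is $c_C>0$ with the following property. Let $|A|=M+1\ge3$, and let $S$ be the set of lists of length $\ell$ with at most two distinct entries. If a linear recursive representation satisfies*
$$\sqrt{d(s,s')}\le\|\Psi(s)-\Psi(s')\|\le C\sqrt{d(s,s')}\qquad(s,s'\in S),$$
*then $N\ge c_C\,\ell\log M$.*

Here $D=\ell$, $\rho=\ell+1$ and $2^\ell\le|S|\le(M+1)^22^\ell$. When $M\ge2^\ell$ the lower bound has order $\rho\log|S|$, which matches Theorem 3.10.

At $M=2^\ell$, linear *cons* with separation takes $O(\ell)$ units by Theorem 3.1. Preservation of distances alone takes $O(\ell)$ units by [11]. Linear *cons* together with preservation of distances takes $\Theta(\ell^2)$.

**Proof.** Divide $\Psi$ by $\sqrt2$. Two lists in $S$ that differ in $k$ entries are then at distance between $\sqrt k$ and $C\sqrt k$.

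Let $X_0$ be the $N\times M$ matrix with columns $W_0(f_a-f_{a_0})$, for $a\ne a_0$. For $q\in\mathbb C^\ell$ define
$$X(q)=\sum_{j=0}^{\ell-1}q_j\,W_1^jX_0 .$$
I measure matrices by the rescaled Frobenius norm $\|F\|_\circ=\|F\|_F/\sqrt{M\ell}$.

Suppose $q$ has entries in $\{0,\pm1\}$, of which $k$ are nonzero. Column $a$ of $X(q)$ is the difference between the patterns of two lists over $\{a_0,a\}$, and has length at most $C\sqrt k$. Any real $q$ can be written
$$q=\int_0^{\|q\|_\infty}\bigl(1_{q>y}-1_{q<-y}\bigr)\,dy .$$
By the Cauchy–Schwarz inequality, each column of $X(q)$ then has length at most $C\sqrt{\|q\|_\infty\|q\|_1}$. Separating real and imaginary parts gives, for complex $q$,
$$\|X(q)\|_\circ\le2C\sqrt{\|q\|_\infty\|q\|_1/\ell}\ \le\ 2C\|q\|_\infty.\tag{6}$$

Next suppose $\sigma\in\{\pm1\}^\ell$. The difference of columns $a$ and $b$ of $X(\sigma)$ is the difference between the patterns of two lists over $\{a,b\}$ that disagree in every entry. Thus
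$$\text{the columns of }X(\sigma)\text{ have length}\le C\sqrt\ell\text{ and mutual distances}\ge\sqrt\ell.\tag{7}$$

I will find a $\sigma$ for which $X(\sigma)$ is close to a matrix of rank $O(N/\ell)$. The reason one exists is that different frequencies must share the $N$ dimensions among them. Write $e_\theta$ for the vector with entries $e^{\mathrm ij\theta}$, $0\le j<\ell$.

**Lemma 3.12.** *For each $0<\eta<1$ there are $K$ and $\ell_0$, depending only on $\eta$ and $C$, such that the following holds when $\ell\ge\ell_0$. For $\theta$ uniform on the circle, with probability at least $1-\eta$, the matrix $X(e_\theta)$ is within $\|\cdot\|_\circ$-distance $\eta$ of a matrix of rank at most $KN/\ell$.*

**Proof of Lemma 3.12.** Choose an integer $B$ so large that
$$\frac{16C^2}{B^2\eta^2}\le\frac\eta2,\qquad 2C\sqrt{2/B}\le\frac\eta2 .$$
Put $\ell_0=B^2$, $R=\lfloor\ell/B^2\rfloor$ and $k=BR$. Fix $\theta$, and let $\theta_r=\theta+2\pi r/R$ for $0\le r<R$. Define
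$$P_r=\sum_{j=0}^{\ell-k}e^{\mathrm ij\theta_r}W_1^j,\qquad Q_r=\frac1k\sum_{j=0}^{k-1}e^{\mathrm ij\theta_r}W_1^jX_0 .$$
The block matrix $(P_rQ_{r'})_{r,r'}$ factors through $\mathbb C^N$, so it has rank at most $N$. (This is the Hankel rank bound of linear systems theory [9], in a Fourier basis.)

Its $(r,r')$ block is $X(q^{rr'})$, where
$$q^{rr'}_y=\frac{e^{\mathrm iy\theta_r}}k\sum_je^{\mathrm ij(\theta_{r'}-\theta_r)}$$
and $j$ runs over the interval given by $0\le j<k$ and $0\le y-j\le\ell-k$.

If $r$ and $r'$ are at cyclic distance $g\ge1$, the geometric sum has modulus at most $1/\sin(\pi g/R)\le R/(2g)$. By (6), that block has norm at most $C/(Bg)$. The squared norms of all the off-diagonal blocks therefore sum to at most $4RC^2/B^2$.

The Eckart–Young theorem [4] says that a best Frobenius approximation of rank at most $N$ is obtained by keeping the $N$ largest singular values. For a block-diagonal matrix it can thus be taken block-diagonal. Apply this to the diagonal part of $(P_rQ_{r'})$. The blocks $X(q^{rr})$ have approximations of ranks $N_r$, with errors $E_r$, such that
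$$\sum_rN_r\le N,\qquad\sum_rE_r^2\le\frac{4RC^2}{B^2}.$$
For all but at most $\eta R$ values of $r$, it follows that $N_r\le2N/(\eta R)$ and $E_r\le\eta/2$.

The vectors $q^{rr}$ and $e_{\theta_r}$ differ in at most $2k\le2\ell/B$ entries, by at most 1 in each. By (6), $\|X(q^{rr})-X(e_{\theta_r})\|_\circ\le\eta/2$.

Since $R\ge\ell/(2B^2)$, the required approximation exists, with $K=4B^2/\eta$, for a fraction at least $1-\eta$ of the $\theta_r$. This holds for every $\theta$. Each $\theta_r$ is uniform when $\theta$ is, so averaging over $\theta$ proves the lemma. □

I return to the theorem. Let $\operatorname{sq}(z)$ be 1 when $\sin z\ge0$ and $-1$ otherwise. Put $\kappa=(64C)^{-2}$. A Fejér mean of $\operatorname{sq}$, of an order $h$ depending only on $C$, is a real trigonometric polynomial
$$F(z)=\sum_{0<|k|\le h}\beta_ke^{\mathrm ikz}$$
with $|F|\le1$ and $|\beta_k|\le1$, for which the average of $|\operatorname{sq}-F|$ is at most $\kappa$. Apply Lemma 3.12 with $\eta=1/(32h)$, and first suppose $\ell\ge\ell_0$.

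Choose $\theta$ and $\phi$ independently and uniformly on the circle. Put
$$\sigma_j=\operatorname{sq}(j\theta+\phi),\qquad\xi_j=\sigma_j-F(j\theta+\phi).$$
Then
$$X(\sigma)=X(\xi)+\sum_{0<|k|\le h}\beta_ke^{\mathrm ik\phi}X(e_{k\theta}).$$

We have $\|\xi\|_\infty\le2$ and $\mathbb E\|\xi\|_1\le\kappa\ell$. With probability at least $1/2$, $\|\xi\|_1\le2\kappa\ell$, and then (6) gives $\|X(\xi)\|_\circ\le1/16$. Each $k\theta$ is uniform on the circle. So with probability at least $15/16$, the lemma applies to all $2h$ frequencies.

Fix $\theta,\phi$ for which both events occur. Then $X(\sigma)$ is within $1/16+2h\eta=1/8$ of a matrix of rank $r\le2hKN/\ell$.

The mean squared distance of the columns of $X(\sigma)$ from an $r$-dimensional complex subspace is therefore at most $\ell/64$. At least $3M/4$ of the columns lie within $\sqrt\ell/4$ of that subspace. By (7), their projections have length at most $C\sqrt\ell$ and mutual distances at least $\sqrt\ell/2$. Comparing volumes in real dimension $2r$ gives
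$$\sqrt M\le3M/4\le(1+4C)^{2r}.$$
Together with $r\le2hKN/\ell$, this is the required bound.

If $\ell<\ell_0$, then (7) alone gives $M\le(1+2C)^N$. The bound follows after decreasing $c_C$. □

## 4. Conclusion

Several things are not achieved here. The weights are random, and I have no explicit construction. Corollary 3.4 concerns damage to a stored pattern, not faults during its construction. The margin is that of one binding, so the precision required of each unit grows logarithmically with the number of leaves. Corollary 3.9 decodes each tree with high probability, but I have no polynomial-time decoder that succeeds on every tree in one network of nearly linear size. For preserving all distances in $S_n$ over a fixed alphabet, Theorems 3.6 and 3.10 leave a gap between $\Omega(n)$ and $O(n^2)$.

The size of a robustly faithful representation with linear *cons* is, however, settled. Over a fixed alphabet and at any fixed contrast below $1/2$, trees with $n$ leaves need $\Theta(n)$ units. The exponential size of the tensor product representation is forced by exact linear *car* and *cdr*, and preserving its distances can cost a factor proportional to the repetition of atoms. Recursive superposition of fillers bound to roles incurs neither cost: it needs only a constant number of units per leaf, at any depth.
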